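\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cT}{{\cal T}}
\newcommand{\cU}{{\cal U}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\vk}{{\bm k}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{\Large\bf Undecidable Gaps and Peaks in the Spectra of Modular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that no algorithm can decide, from the parameters of an ensemble of sparse modular random graphs, whether a given energy lies in a gap of the limiting spectrum, or whether that spectrum has any $\delta$-peak. This holds for adjacency matrices (at energy $1$) and for graph Laplacians (at energy $-1$), with unit couplings, coordinations at most four, and no finite clusters in the thermodynamic limit. The graphs are decorated rings whose short-cuts are finite trees. The number of modules is part of the input, but for weighted adjacency matrices one can fix the ensemble and vary only one rational coupling. Neither the weight of a peak nor the distance from an energy in a gap to the spectrum has a computable lower bound in terms of the length of the description. For unweighted adjacency matrices, allowing any finite coordinations and finite clusters, the presence of a peak at a fixed energy $\lambda$ is undecidable precisely when $\lambda$ is a non-zero totally real algebraic integer.
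\end{abstract}

\section{Introduction}
\label{sec:intro}

Limiting spectra of sparse random matrices are determined by self-consistency equations for distributions of cavity Green functions \cite{Ku08,Rog08,BL10}. K\"uhn and van Mourik \cite{KvM} derived these equations for graphs with any finite number of modules and arbitrary coordination statistics of finite mean. They solved them by population dynamics, comparing runs with and without a regulariser $\varepsilon$ to separate $\delta$-peaks from the continuous spectrum. In small-world examples they found a hierarchy of bands and peaks, and observed that more computing power resolves more of it. For bounded coordinations the spectrum smoothed at any given $\varepsilon>0$ can indeed be computed to any accuracy, since its moments are finite sums. It is natural to ask whether some refinement of the method could locate the peaks and gaps exactly.

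Several results point in that direction. If all vertices of a module have the same coordinations, the local limit is a periodic tree. Banks, Garza-Vargas and Mukherjee \cite{BGM}, building on Aomoto \cite{Aom}, compute all peaks of such a tree in finite time. For one module with random coordinations, Bordenave, Lelarge and Salez \cite{BLS} give a formula for the peak at zero. Salez showed that peaks of unweighted trees can occur exactly at the totally real algebraic integers \cite{Sal15,Sal20}. He expressed their weights through finite subtrees, and remarked that an explicit formula away from zero seems unlikely. On the other hand, disorder with finitely many states can already open infinitely many gaps on a line \cite{CL}.

The purpose of this paper is to show that no such refinement exists for general modular structure. We prove (i) that the presence of a gap at a given energy, and the presence of any peak, are undecidable for adjacency matrices and Laplacians of ensembles with unit couplings, coordinations at most four and no finite clusters, and (ii) that for unweighted adjacency matrices of general finitely specified ensembles, the presence of a peak at a fixed $\lambda$ is undecidable if and only if $\lambda$ is a non-zero totally real algebraic integer. The gap question is undecidable at all these energies too.

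Undecidability of spectral gaps is known for quantum many-body Hamiltonians \cite{CPW,BCLP}. For linear operators on graphs, the closest result we know is Grabowski's \cite{Gra}: triviality of kernels is undecidable over a product of lamplighter groups. As in that work, we reduce an operator to a family of finite pieces. Those constructions, however, store a computation in a many-body state or in the geometry of the group. Here there is one particle, and it moves on a tree generated with finite memory, so the geometry cannot check a computation. We let the cavity equations do the checking. They can square a number, and a finite automaton which is told the square of its own output is a universal computer. Our encoding of words by contractions follows work on self-affine sets \cite{Dube,JK}, and the supply of constants comes from \cite{Sal15}.

In Sect.~\ref{sec:setup} we define the ensembles. Sects.~\ref{sec:cav} and \ref{sec:sq} describe the arithmetic and the automaton, and Sects.~\ref{sec:tri} and \ref{sec:ens} combine them into a modular system. Sect.~\ref{sec:smw} links its clusters into a network of small-world type. The theorems are stated and proved in Sect.~\ref{sec:results}, and Sect.~\ref{sec:concl} discusses their scope.

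\section{Modular Systems}
\label{sec:mod}

\subsection{Finitely Specified Ensembles and Their Spectra}
\label{sec:setup}

We use the ensembles of \cite{KvM}, restricted so that they can be given to an algorithm. An \emph{ensemble} consists of finitely many modules $\mu$, rational fractions $f_\mu>0$ with sum one, and for each module a finitely supported law $p_\mu$, with rational probabilities, for the coordination vector $\vk=(k^\nu)$. Here $k^\nu$ is the number of neighbours in module $\nu$. The means $c^{\mu\nu}=\langle k^\nu\rangle_\mu$ must satisfy
\begin{equation}
f_\mu c^{\mu\nu}=f_\nu c^{\nu\mu}\ .
\label{cons}
\end{equation}

Large random graphs with these statistics converge locally to a rooted tree $(\cT,o)$; see e.g.\ \cite{BC}. Its root lies in module $\mu$ with probability $f_\mu$ and has coordination law $p_\mu$. A vertex of module $\mu$ reached from module $\nu$ has, independently, the law $k^\nu p_\mu(\vk)/c^{\mu\nu}$, the edge of arrival being counted in $\vk$. The ensemble has \emph{no finite clusters} if $\cT$ is almost surely infinite.

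Let $H$ be the adjacency operator $A$ of $\cT$, or its Laplacian $L=A-\mathrm{diag}(\deg)$, with the sign convention of \cite{KvM}. Couplings equal one unless stated otherwise. The limiting eigenvalue distribution \cite{BL10} is
\begin{equation}
\rho_H(I)=\bE\,\langle\delta_o,\mathbf 1_I(H)\,\delta_o\rangle\ .
\end{equation}
There is a \emph{peak} at $\lambda$ if $\rho_H(\{\lambda\})>0$, and $\lambda$ \emph{lies in a gap} if $\lambda\notin\supp\rho_H$.

The tree $\cT$, marked by modules, is unimodular \cite{AL}. This means that it obeys the mass transport principle: if vertices send each other non-negative masses by a rule that ignores the position of the root, then the root sends and receives equal masses on average. In particular, a property holding almost surely at the root holds almost surely at all vertices. Hence
\begin{equation}
\rho_H(I)=0\quad\Longleftrightarrow\quad \mathbf 1_I(H)=0\ \text{ almost surely.}
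\label{null}
\end{equation}

\subsection{Arithmetic with the Cavity Equations}
\label{sec:cav}

Throughout Sect.~\ref{sec:mod} we fix a totally real algebraic integer $\lambda\ne0$, that is, a non-zero root of a monic integer polynomial having only real roots. For a finite tree $T$ with root $o$ and real $z$, put
\begin{equation}
Q_T(z)=\det(z-A_T)\ ,\qquad P_T(z)=\det(z-A_{T\setminus o})\ .
\end{equation}
If these do not both vanish, $T$ has the \emph{value} $v_T(z)=P_T(z)/(\lambda Q_T(z))\in\mathbb R\cup\{\infty\}$. This is the cavity Green function divided by $\lambda$. The value is defined and finite exactly when $Q_T(z)\neq0$. If the subtrees $T_i$ below the root have finite values, then
\begin{equation}
P_T=\prod_iQ_{T_i}\ ,\qquad Q_T=\Big(z-\lambda\sum_iv_{T_i}\Big)\prod_iQ_{T_i}\ .
\label{cavity}
\end{equation}

We use a theorem of Salez \cite[Eq.~(5)]{Sal15}: the smallest set which contains $0$, and which contains $\sum_i\lambda^{-2}(1-s_i)^{-1}$ whenever it contains $s_1,\dots,s_d\ne1$, is the field $\bQ(\lambda^2)$. By (\ref{cavity}) and induction, every $s\in\bQ(\lambda^2)$ is therefore the sum of the values at $\lambda$ of a forest of rooted trees, each with finite value.

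An \emph{elementary cell} is a vertex from which such a forest hangs. It is applied to a rooted tree by making that vertex the parent of the old root. Let $s(z)$ be the total value of the forest and $Q_*(z)$ its characteristic polynomial. Expanding the determinant shows that the cell acts by
\begin{equation}
(P,Q)\longmapsto Q_*(z)\,\big(Q,\ (z-\lambda s(z))Q-P\big)\ .
\label{transfer}
\end{equation}
For $z$ near $\lambda$ this linear map is invertible and continuous in $z$. So values remain defined, even when they pass through $\infty$. At $z=\lambda$ the action on values is
\begin{equation}
\sigma_u(v)=\frac1{\lambda^2(u-v)}\ ,\qquad u=1-s(\lambda)\ ,
\end{equation}
and $u\in\bQ(\lambda^2)$ is arbitrary. A \emph{cell} is a chain of at least three elementary cells.

\begin{lemma}
\label{lem:cell}
For every M\"obius map given by a matrix in $SL_2(\bQ)$, one can compute a cell which acts as that map at $z=\lambda$. One can also compute a tree of value $0$ at $\lambda$, called the cap. If $\lambda\in\{1,2\}$, these can be chosen so that every vertex of a tree assembled from them has at most two children.
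\end{lemma}

\begin{proof}
We have $\sigma_0\circ\sigma_u(v)=v-u$ and $\sigma_u\circ\sigma_0(v)=v/(\lambda^2uv+1)$. These include all upper and lower unipotent rational matrices, whose products exhaust $SL_2(\bQ)$. Short chains can be lengthened using $\sigma_0\circ\sigma_0=\mathrm{id}$. A single vertex has value $\lambda^{-2}$, and translating it gives the cap. The required forests are found by exhaustive search, with exact arithmetic in $\bQ(\lambda)$.

For the last claim it suffices to realise every rational number as the value of a single tree with at most two children per vertex. Work with $g=\lambda v$. A vertex carrying a tree with Green function $g'$ acts as $g\mapsto1/(\lambda-g'-g)$. For $\lambda=1$, the empty tree gives $g'=0$ and a leaf gives $g'=1$. For $\lambda=2$, a root with two leaves gives $g'=1$, and a root carrying this tree and one leaf gives $g'=2$. In both cases we obtain $g\mapsto-1/g$ and $g\mapsto1/(1-g)$. These maps have finite order and generate $PSL_2(\mathbb Z)$, which is transitive on $\bQ\cup\{\infty\}$. Applying them to a single vertex yields every rational value.
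\end{proof}

\subsection{Computing by Squaring}
\label{sec:sq}

A \emph{counter machine} \cite{Min} has finitely many control states and counters $c_1,\dots,c_r\in\{0,1,\dots\}$. On input $\ell\ge1$ it starts with $c_1=\ell$ and the other counters at zero. Depending on its state and on which counters vanish, it accepts, rejects, or makes a step. In a step it changes state and adds $\delta_i\in\{-1,0,1\}$ to each $c_i$, never decreasing a zero counter. Such machines can compute every partial recursive function.

A \emph{transducer} has finitely many states. At times $n=1,2,\dots$ it reads a letter $e_n$, and, depending on this letter and its state, writes a letter $x_n$ and changes state. All letters lie in $\{0,\dots,D\}$. Our transducers have two absorbing states $\acc$ and $\rej$, different from the initial state, in which they write $0$. The \emph{feedback run} on input $\ell$ is defined by
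\begin{equation}
e_n=[t^n]\big(t^\ell+x(t)^2\big)\ ,\qquad x(t)=\sum_{n\ge1}x_nt^n\ ,
\label{feedback}
\end{equation}
where $[t^n]$ extracts a coefficient. This is a recursion, since $e_n$ involves only $x_1,\dots,x_{n-1}$. Let $\tau\le\infty$ be the time at which this run enters $\acc$ or $\rej$.

\begin{lemma}
\label{lem:sq}
From a counter machine one can compute $D\geq 1$ and a transducer with the following properties for every $\ell\ge1$. All $e_n$ in the feedback run are at most $D$. The run enters $\acc$ if and only if the machine accepts $\ell$, and $\rej$ if and only if it rejects $\ell$. The time $\tau$ is at least the number of steps made by the machine.
\end{lemma}

\begin{proof}
Let $c_i(j)$ be the content of counter $i$ after $j$ steps, and add a counter $c_0\equiv0$, with $\delta_0=0$. Put $n_0=2\ell$ and $n_{j+1}=2n_j+2$. Then
\begin{equation}
0\le c_i(j)\le\ell+j\le n_j/2\ ,\qquad n_{j+2}>4n_j\ .
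\label{sched}
\end{equation}
The transducer writes on $R=2r+3$ \emph{tracks}, which are power series with coefficients $0$ and $1$. They are called $Z$ and $X_i^s$, with $0\le i\le r$ and $s\in\{0,1\}$. We shall make it follow this schedule: $Z$ has a single $1$, at time $\ell$, and configuration $j$ is recorded by a $1$ on each $X_i^{j\bmod2}$ at time $n_j+c_i(j)$. The proof is by induction on time.

\emph{Reading products of tracks.} By (\ref{sched}), each scheduled $1$ on a track comes more than twice as late as the previous one. So $[n/2,n]$ contains at most one $1$ of each track, and every coefficient of a product of two tracks is at most $2$. List the tracks as $Y_1,\dots,Y_R$ and let the output be $x=\sum_q5^{2^q}Y_q$. The exponents $2^q+2^{q'}$ with $q\le q'$ are distinct and positive. Thus the base-five digits of $e_n$ display $[t^n]t^\ell$, all $[t^n]Y_q^2$, and all $2[t^n]Y_qY_{q'}$, without carries. We take $D=5^{2^{R+1}+1}$.

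\emph{The first configuration.} When the transducer sees the term $t^\ell$, it writes $1$ on $Z$. When it sees $Z^2$, at time $2\ell$, it writes $1$ on every $X_i^0$ with $i\ne1$. When it first sees a term of $ZX_0^0$, at time $3\ell$, it writes $1$ on $X_1^0$.

\emph{One step.} Suppose configuration $j$ has just been recorded, which happens between times $n_j$ and $3n_j/2$. The transducer remembers $s=j\bmod2$ and the control state. It also knows which counters vanish, since these were recorded at the same time as $c_0$. If the machine now halts, the transducer enters $\acc$ or $\rej$ accordingly. Otherwise it knows the increments $\delta_i$.

It first waits for an odd coefficient of $(X_0^s)^2$. Odd coefficients occur exactly at the times $2n_{j'}$ with $j'\le j$ and $j'\equiv j \pmod 2$. By (\ref{sched}), only $2n_j$ is still to come. Next, $X_0^sX_i^s$ contains the monomial of degree $2n_j+c_i(j)$, and any other monomial in it has degree at most $n_j+n_{j-2}+n_j/2<2n_j$. So its first non-zero coefficient at or after time $2n_j$ comes at time $2n_j+c_i(j)$. After a further delay of $2+\delta_i$, the transducer writes $1$ on $X_i^{1-s}$. The time is then $n_{j+1}+c_i(j+1)$, as scheduled. Nothing is written on the tracks of parity $s$ during this step.

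All this needs only finite memory, independent of $\ell$. Transitions not described may be chosen arbitrarily.
\end{proof}

\subsection{Trees Which Check a Computation}
\label{sec:tri}

Fix a machine, its transducer, and an input $\ell$. Put $a=4D$. Let $b$ be a large perfect square, to be chosen depending only on $D$, and put $\kappa=b^{-\ell}$. We identify a sequence of digits $(\xi_n)$ with the number $\xi=\sum_{n\geq1}\xi_nb^{-n}$, padding finite words with zeros. Define
\begin{equation}
F(\xi,\eta,\zeta)=\frac1{a+\xi}-\frac1{a+1+\eta}-\frac1{a(a+1)+\zeta-\kappa}\ .
\label{F}
\end{equation}
The feedback run supplies a \emph{reference triple} of infinite sequences,
\begin{equation}
\xi_n^*=\eta_n^*=x_n\ ,\qquad\zeta_n^*=(2a+1)x_n+e_n\ .
\end{equation}
By (\ref{feedback}), $a(a+1)+\zeta^*-\kappa=(a+\xi^*)(a+1+\xi^*)$. Hence $F(\xi^*,\eta^*,\zeta^*)=0$.

A triple of finite words $(\xi,\eta,\zeta)$ is \emph{admissible} if $\xi$ and $\eta$ are arbitrary words over $\{0,\dots,D\}$, and $\zeta$ is produced as follows. Feed the transducer any word $\tilde e_1\dots\tilde e_N$, with $N\ge0$, which does not lead it to $\rej$. If it writes $\tilde x_1\dots\tilde x_N$, set
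\begin{equation}
\zeta_n=(2a+1)\tilde x_n+\tilde e_n\qquad(1\le n\le N)\ .
\label{zeta}
\end{equation}
If the final state is not $\acc$, append the digit $\zeta_{N+1}=-1$.

The three words can be generated independently, each with finite memory. Nothing in the definition forces $\xi=\eta$, or forces $\tilde e$ to obey (\ref{feedback}). The single equation $F=0$ will enforce both.

\begin{lemma}
\label{lem:F}
One can compute $b$ and $K$, depending only on $D$, such that the following holds for $F$ on the admissible triples.
\begin{itemize}
\item[(a)] If the machine accepts $\ell$, then $F=0$ for some triple, and every such triple has $N\ge\tau$.
\item[(b)] If it rejects $\ell$, then $K^{-1}b^{-\tau}\le\inf|F|\le Kb^{-\tau}$.
\item[(c)] If it never halts, then $\inf|F|=0$, and $F$ never vanishes.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose an admissible triple differs from the reference triple. Let $n$ be the first position at which any of the three padded sequences differs. We claim that
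\begin{equation}
K^{-1}b^{-n}\le|F|\le Kb^{-n}\ .
\label{first}
\end{equation}

First note that $\zeta_n$ has the form (\ref{zeta}) even if $n>N$. If the final state is $\acc$, the padding corresponds to reading and writing zeros in that state. Otherwise $n\le N+1$, because reference digits are non-negative, and we set $\tilde x_{N+1}=0$ and $\tilde e_{N+1}=-1$.

All digits are bounded in terms of $D$. So $\xi-\xi^*=b^{-n}(\xi_n-\xi_n^*+O(1/b))$, and similarly for $\eta$ and $\zeta$. Here and below the implied constants can be computed from $D$. Both triples, and $\kappa$, are $O(1/b)$. On the segment joining the triples, the gradient of $-a^2(a+1)^2F$ is therefore $((a+1)^2,-a^2,-1)+O(1/b)$. The mean value theorem gives
\begin{equation}
-a^2(a+1)^2F=b^{-n}\big(\Lambda+O(1/b)\big)\ ,
\end{equation}
with the integer
\begin{align}
\Lambda&=(a+1)^2(\xi_n-x_n)-a^2(\eta_n-x_n)-(\zeta_n-\zeta_n^*)\nonumber\\
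&=a^2(\xi_n-\eta_n)+(2a+1)(\xi_n-\tilde x_n)+(e_n-\tilde e_n)\ .
\end{align}

Suppose $\Lambda=0$. Since $(2a+1)D+D+1<a^2$ and $D+1<2a+1$, this forces $\xi_n=\eta_n=\tilde x_n$ and $\tilde e_n=e_n$. In particular $\tilde e_n\ne-1$. For $m<n$, reducing $\zeta_m=\zeta_m^*$ modulo $2a+1$ gives $\tilde e_m=e_m$. The transducer has thus read the same first $n$ letters in both runs, so $\tilde x_n=x_n$. Then no sequence differs at position $n$, a contradiction. Hence $1\le|\Lambda|=O(1)$, which proves (\ref{first}) for a computably large $b$.

In case (a), $x(t)$ is a polynomial, so the reference sequences are eventually zero and form an admissible triple. By (\ref{first}), any triple with $F=0$ agrees with them. It has no digit $-1$, so it reaches $\acc$ by reading $e_1\dots e_N$, and $N\ge\tau$.

For any $N<\tau$, truncate the reference sequences after $N$ digits and append $-1$ to the third. This triple is admissible and first differs at $N+1$. This gives the upper bound in (b), and $\inf|F|=0$ in (c). In case (b), every admissible triple differs by position $\tau$, since reading $e_1\dots e_\tau$ leads to $\rej$. In case (c), every admissible triple differs somewhere, since it either reaches $\acc$ or contains $-1$. The remaining claims now follow from (\ref{first}).
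\end{proof}

We also take $b$ so large that $2(1+|d|)\le b$ for every possible digit $d$.

To each admissible triple we attach a finite tree, its \emph{tripod}. For a word $d_1\dots d_N$, start from the cap and apply the \emph{digit cells} $v\mapsto(v\pm d_n)/b$ in the order $n=N,\dots,1$. Lemma~\ref{lem:cell} provides these cells because $b$ is a square. Using the plus sign for the first word and the minus sign for the others, we get three legs with values $\xi$, $-\eta$ and $-\zeta$ at $\lambda$. To the third leg apply the \emph{input cell} $v\mapsto v+\kappa$. Then apply to the three legs, respectively, the \emph{head cells}
\begin{equation}
v\mapsto1-\frac1{a+v}\ ,\qquad v\mapsto\frac1{a+1-v}\ ,\qquad v\mapsto\frac1{a(a+1)-v}\ ,
\end{equation}
all of determinant one. Finally join the three roots to a new vertex, the \emph{centre}.

The completed legs have finite values $v_1,v_2,v_3$ at $\lambda$, so their characteristic polynomials $Q_1,Q_2,Q_3$ do not vanish there. By (\ref{cavity}) and (\ref{F}), the tripod $T$ satisfies
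\begin{equation}
Q_T(\lambda)=\lambda(1-v_1-v_2-v_3)\,Q_1Q_2Q_3=\lambda F\,Q_1Q_2Q_3\ .
\label{QT}
\end{equation}

\begin{lemma}
\label{lem:tri}
A tripod $T$ has eigenvalue $\lambda$ if and only if $F=0$, and the eigenvalue is then simple. In general $\dist(\lambda,\spec A_T)\le|\lambda F|$. If $\inf|F|>0$, some neighbourhood of $\lambda$ contains no eigenvalue of any tripod.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{QT}). An eigenvector is determined by its entry at the centre, since no leg has eigenvalue $\lambda$. If $F\neq0$, the diagonal entry of $(\lambda-A_T)^{-1}$ at the centre is $1/(\lambda F)$, which gives the second claim.

For the last claim, note that only finitely many different cells are used. At $z=\lambda$ each digit cell maps $[-1,1]$ into $[-\frac12,\frac12]$ with slope at most $\frac12$. Let $0<\epsilon<\frac14$. For real $z$ close enough to $\lambda$, all maps (\ref{transfer}) that occur are invertible, the cap has a value of modulus at most $\epsilon$, and each digit map differs on $[-1,1]$ by at most $\epsilon$ from its form at $\lambda$. By induction along a leg, the value at $z$ after any number of digit cells lies in $[-1,1]$ and within $2\epsilon$ of the value at $\lambda$. The remaining map on each leg has no pole on $[-1,1]$ at $z=\lambda$, and depends continuously on $z$. Therefore, uniformly over all tripods, the $v_i(z)$ are finite for $z$ near $\lambda$, and $z-\lambda\sum_iv_i(z)\to\lambda F$ as $z\to\lambda$. Now (\ref{cavity}) gives $Q_T(z)\ne0$.
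\end{proof}

\subsection{The Ensemble of Tripods}
\label{sec:ens}

Grow a random tripod from the centre outwards, beginning with the head and input cells. On each of the first two legs, repeatedly choose uniformly among the $D+1$ digit cells and the cap. On the third leg, keep track of the state of the transducer. Choose uniformly among the options of stopping and of reading one of the letters that do not lead to $\rej$. Reading adds the cell of the digit (\ref{zeta}). Stopping adds the cell of the digit $-1$, unless the state is $\acc$, and then the cap. Every tripod has positive probability, and at each choice a leg stops with probability at least $1/(D+2)$.

Take a separate template for each cell and cap of each leg, and on the third leg one for each pair of state and letter. The \emph{type} of a vertex is the template vertex of which it is a copy. The centre has its own type, and types that never occur are discarded. The random tripod is then a branching process with finitely many types and rational offspring laws. Cells have length at least three, so no type is a possible child of itself, and no two types are possible children of each other.

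Let $m_{\mu\nu}$ be the mean number of children of type $\nu$ of a vertex of type $\mu$, and let $M_\mu$ be the expected number of vertices of type $\mu$. The expected total size is finite, so $(m_{\mu\nu})$ has spectral radius less than one. Hence the $M_\mu$ are the unique, rational, solution of
\begin{equation}
M_\mu=\mathbf 1_{\{\mu=\mathrm{centre}\}}+\sum_\nu M_\nu m_{\nu\mu}\ .
\end{equation}
Take the types as modules, with $f_\mu\propto M_\mu$. Let $p_\mu$ be the law of the offspring vector of type $\mu$, increased, unless $\mu$ is the centre, by one parent. The parent has type $\nu$ with probability $M_\nu m_{\nu\mu}/M_\mu$, independently of the offspring. Then $M_\mu c^{\mu\nu}=M_\mu m_{\mu\nu}+M_\nu m_{\nu\mu}$, so (\ref{cons}) holds.

\begin{lemma}
\label{lem:ens}
For this ensemble $\cT$ is almost surely a tripod. Given that $o$ is a centre, it is the random tripod just described.
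\end{lemma}

\begin{proof}
The modules at the ends of an edge determine which end is the parent. At a vertex reached from its parent, the size bias leaves the offspring law unchanged. This proves the second statement. At a vertex reached from a child, it leaves the law of the parent unchanged. So, given that $o$ has type $\mu$, a sequence of types $\mu_0=\mathrm{centre},\mu_1,\dots,\mu_h=\mu$ is its line of ancestors with probability $M_\mu^{-1}\prod_{i<h}m_{\mu_i\mu_{i+1}}$. These probabilities sum to one, and hence $\cT$ contains a centre almost surely. By the second statement and unimodularity, every centre in $\cT$ is almost surely the centre of a tripod.
\end{proof}

\section{Small-World Networks}
\label{sec:smw}

The ensemble above consists of finite clusters, and has many peaks besides the one of interest. We remove both features by using the tripods as short-cuts on a ring. As in \cite{KvM}, the ring is modelled by a random graph of coordination two.

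Take $\lambda=1$ when studying $A$, and $\lambda=2$ when studying $L$. By Lemma~\ref{lem:cell}, tripod vertices have degree $d\le3$. Give each of them $3-d$ further edges, to a new module $W$. A vertex $w\in W$ has two neighbours in $W$, one neighbour $s(w)$ in a tripod, and one neighbour $u$ in a new module $U$. For $L$, the vertex $u$ is a leaf. For $A$, it has one further neighbour $u'$, which is a leaf in a module $U'$. We call $u$ and $u'$ \emph{pendant} vertices.

To satisfy (\ref{cons}), give each new module the weight $M_W=\sum_\mu M_\mu\langle3-d\rangle_\mu$, and let $s(w)$ lie in module $\mu$ with probability $M_\mu\langle3-d\rangle_\mu/M_W$. The fractions are again proportional to the weights. All coordinations are at most four. Removing the pendant vertices from $\cT$ leaves an infinite $3$-regular tree, the \emph{core}. Exploration along the old edges is unchanged. So by Lemma~\ref{lem:ens} the old modules almost surely induce a disjoint union of tripods, and the tripod around a root which is a centre has the same law as before.

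Set $H=A-1$ in the first case and $H=L+1$ in the second. In both cases the restriction of $H$ to the tripod vertices is $H_0=\bigoplus_T(A_T-\lambda)$. The pendant vertices are resonant at the energy under study, and this decouples the tripods. Resonant decorations are a familiar way of opening gaps \cite{SA}.

\begin{lemma}
\label{lem:dec}
Every vector $\chi$ on a tripod has a finitely supported extension $\hat\chi$ with $H\hat\chi=H_0\chi$. Extensions from different tripods have disjoint supports, and $\ker H$ is the closed span of the extensions of the null vectors of the $A_T-\lambda$. If $\dist(0,\spec H_0)\ge\delta>0$, then $\dist(0,\spec H)\ge\delta'>0$, where $\delta'$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Extend $\chi$ by zero to the rest of the core, and give the pendant vertices at $w$ the entry $-\chi(s(w))$. Substitution shows that $H\hat\chi=H_0\chi$. The supports are disjoint because each $w$ has only one neighbour in a tripod.

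Now let $H\psi=\phi$. The equations at the pendant vertices give
\begin{equation}
\psi(w)=\phi(u)+\phi(u')\quad\text{for }A\ ,\qquad\psi(w)=\phi(u)\quad\text{for }L\ .
\end{equation}
So the restriction $\psi_W$ has norm $O(\|\phi\|)$. The restriction $\psi_0$ to the tripods therefore satisfies $\|H_0\psi_0\|=O(\|\phi\|)$. The equation at $w$ expresses $\psi(u)$ through $\phi(w)$ and nearby entries on the core, and for $A$ we have $\psi(u')=\psi(u)-\phi(u')$. Hence $\|\psi\|=O(\|\phi\|+\|\psi_0\|)$, with absolute constants. This proves the last claim. If $\phi=0$, the same equations give $\psi_W=0$ and $H_0\psi_0=0$, and show that $\psi$ is the extension of $\psi_0$.
\end{proof}

Peaks at other energies are excluded by the regularity of the core. The next lemma is due to Aomoto \cite{Aom} for periodic operators and to Salez \cite{Sal20} for adjacency operators; see also \cite{BSV}. We include a proof because we need random diagonal terms.

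\begin{lemma}
\label{lem:ker}
Let $(T,o)$ be a unimodular marked tree of bounded degree. Let $H$ be a bounded real symmetric operator, determined by the marks, whose off-diagonal entries are non-zero exactly on the edges. Let $S$ be the set of vertices at which some vector of $\ker H$ is non-zero, and $\partial S$ its outer vertex boundary.

Almost surely each component $C$ of $S$ is finite, and the kernel vectors restrict on $C$ to multiples of one unit vector $\psi_C$, which is a null vector of the restriction of $H$ to $C$. If $\Pi$ and $\Pi'$ are the projections onto $\ker H$ and onto the closed span of the $\psi_C$, then
\begin{equation}
\bE\,\Pi(o,o)=\bE\,\Pi'(o,o)-\bP(o\in\partial S)\ .
\label{index}
\end{equation}
If $T$ is $3$-regular, then $\ker H=0$ almost surely.
\end{lemma}

\begin{proof}
Let $\psi,\phi$ be real kernel vectors and $xy$ an edge. Summing $\psi\cdot H\phi-\phi\cdot H\psi=0$ over the vertices on one side of the edge gives
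\begin{equation}
\psi(x)\phi(y)=\psi(y)\phi(x)\ .
\label{wron}
\end{equation}
So evaluations at neighbouring vertices of $S$ are proportional non-zero functionals on $\ker H$. This gives $\psi_C$, which vanishes nowhere on $C$ and is unique up to sign. Let each $x\in C$ send mass $\psi_C(y)^2$ to each $y\in C$. A vertex sends at most unit mass, and would receive infinite mass if $C$ were infinite. Thus the components are finite.

Kernel vectors vanish on $\partial S$, so $H\psi_C$ is supported on $\partial S$. Hence $H$ restricts to a map $B$ from the range of $\Pi'$ to $\ell^2(\partial S)$, with $\ker B=\ker H$. The components $C$ and the vertices of $\partial S$ form a bipartite forest, and the entries of $B$ are non-zero exactly on its edges. Apply (\ref{wron}) to $\left(\begin{smallmatrix}0&B^*\\B&0\end{smallmatrix}\right)$ on this forest. For $\psi\in\ker B$, $\phi\in\ker B^*$, and $y\in\partial S$ adjacent to $C$, it gives $\langle\psi,\psi_C\rangle\phi(y)=0$. Some $\psi$ is non-zero on $C$, so $\ker B^*=0$.

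In the polar decomposition $B=V|B|$ we therefore have $V^*V=\Pi'-\Pi$, while $VV^*$ is the projection onto $\ell^2(\partial S)$. Transporting the masses $V(x,y)^2$ gives $\bE\,V^*V(o,o)=\bE\,VV^*(o,o)$, which is (\ref{index}).

If $T$ is $3$-regular, $C$ has $|C|+2\ge3$ outer neighbours. Let each $x\in C$ send $\psi_C(x)^2$ to each of them. A vertex of $\partial S$ receives at most $3$. Hence $3\,\bE\,\Pi'(o,o)\le3\,\bP(o\in\partial S)$, and (\ref{index}) forces $\Pi=0$ almost surely.
\end{proof}

\section{Results}
\label{sec:results}

Fix a counter machine $\cU$ which simulates the $\ell$-th program on input $\ell$, accepts if the output is $0$, and rejects if it is $1$. By the usual diagonal argument, its accepted and rejected inputs are \emph{recursively inseparable}: no algorithm that halts on all inputs outputs $1$ on every accepted input and $0$ on every rejected one. In particular neither set is decidable.

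\subsection{Modular Systems}

\begin{theorem}
\label{thm:mod}
Fix $\lambda\in\mathbb R$, and consider adjacency matrices of ensembles with unit couplings. If $\lambda$ is a non-zero totally real algebraic integer, it is undecidable whether a given ensemble has a peak at $\lambda$, and undecidable whether $\lambda$ lies in a gap. For $\lambda\in\{1,2\}$ this remains true with coordinations at most three. For every other real number $\lambda$, the presence of a peak at $\lambda$ is decidable.
\end{theorem}

\begin{proof}
Let $\lambda\neq0$ be a totally real algebraic integer. The ensemble of Sect.~\ref{sec:ens} is computable from $\cU$ and $\ell$. By Lemma~\ref{lem:ens}, $\rho_A$ gives positive weight to each eigenvalue of each tripod and is carried by these eigenvalues. By Lemmas~\ref{lem:F} and \ref{lem:tri}, there is a peak at $\lambda$ exactly when $\cU$ accepts $\ell$, and $\lambda$ lies in a gap exactly when $\cU$ rejects $\ell$. The bound on coordinations comes from Lemma~\ref{lem:cell}.

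By Lemma~\ref{lem:ker}, a peak is always an eigenvalue of a finite tree. So there is never a peak at $\lambda$ unless $\lambda$ is a totally real algebraic integer, as is known from \cite{Sal20}.

It remains to treat $\lambda=0$, for which we adapt \cite{BLS} to several modules. For a directed edge $x\to y$, consider the spectral measure at $x$ of the subtree on the side of $x$. Let $\alpha$ be its mass at zero and $\beta\le\infty$ its moment of order $-2$. Letting $z\to0$ along the imaginary axis in the cavity recursion gives \cite{BLS,Sal20}
\begin{equation}
\alpha=\Big(1+\sum_i\beta_i\Big)^{-1},\qquad\beta=\Big(\sum_i\alpha_i\Big)^{-1},
\end{equation}
where $i$ runs over the edges entering $x$ other than $y\to x$. Label an edge \emph{pole} if $\alpha>0$, \emph{zero} if $\beta<\infty$, and \emph{free} otherwise. The labels obey a local rule: $x\to y$ is a pole if all those entering edges are zeros, a zero if one of them is a pole, and free otherwise. In the same way, $x$ belongs to the set $S$ of Lemma~\ref{lem:ker} exactly when all edges entering $x$ are zeros.

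For $c^{\mu\nu}>0$, let $\pi^{\mu\nu}$ be the law of the label of an edge from module $\mu$ to module $\nu$. Distinct subtrees are independent. So the local rule gives a finite system of polynomial fixed point equations, with rational coefficients, for the probability vectors $\pi=(\pi^{\mu\nu})$.

Conversely, let $\pi$ be any solution of this system. Draw independent labels, with these laws, on the edges pointing towards the root at depth $h$, and propagate them inwards by the rule. The resulting laws are consistent as $h$ grows. They define labels on all inward edges of $\cT$, and the rule then fixes the outward ones. Seen from an edge with given modules, the labelled tree is built in this way from two independent half-trees, whichever end is taken as the root. It is therefore unimodular \cite[Prop.~2.2]{AL}.

Let $S_\pi$ be the set of vertices all of whose entering edges are zeros. No two of them are adjacent, since an edge between them would be both a zero and a pole. The quantity
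\begin{equation}
\Theta(\pi)=\bP(o\in S_\pi)-\bP(o\in\partial S_\pi)
\end{equation}
is a computable polynomial in $\pi$ with rational coefficients. As $A$ maps $\ell^2(S_\pi)$ into $\ell^2(\partial S_\pi)$, the polar decomposition used in Lemma~\ref{lem:ker} gives $\rho_A(\{0\})\ge\Theta(\pi)$. For the true labels, (\ref{index}) gives equality. So there is a peak at zero if and only if some solution has $\Theta(\pi)>0$. This is decidable by Tarski's theorem on real polynomial equations and inequalities.
\end{proof}

\subsection{Small-World Networks}

In what follows $D$, $b$ and $K$ depend only on the machine, and $\tau$ is at least its running time on input $\ell$.

\begin{theorem}
\label{thm:smw}
From a counter machine and an input $\ell$ one can compute an ensemble with unit couplings, coordinations at most four and no finite clusters, whose limiting adjacency spectrum has the following properties.
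\begin{itemize}
\item[(a)] If the machine accepts, the peaks are exactly at $\pm1$. Each has weight at most $\big(1-\frac1{D+2}\big)^\tau$.
\item[(b)] If it rejects, there are no peaks, and $0<\dist(1,\supp\rho_A)\le Kb^{-\tau}$.
\item[(c)] If it never halts, there are no peaks, and $1\in\supp\rho_A$.
\end{itemize}
The same conclusions can be obtained with an ensemble that does not depend on $\ell$, if the edges between one pair of modules are given the rational coupling $J=b^{-\ell/2}$.
\end{theorem}

\begin{proof}
Use the ensemble of Sect.~\ref{sec:smw} with $\lambda=1$. Suppose $A\psi=E\psi$ with $E\ne\pm1$. The equations at the pendant vertices give $\psi(u')=\psi(w)/(E^2-1)$ and $\psi(u)=E\psi(u')$. So $\psi$ is determined by its restriction to the core, which is annihilated by
\begin{equation}
A_{\rm core}+\frac E{E^2-1}\mathbf 1_W-E\ .
\end{equation}
Conditioned on containing the root, the core is a unimodular marked $3$-regular tree. Lemma~\ref{lem:ker} and (\ref{null}) show that there is no peak at $E$. Since trees are bipartite, $\rho_A$ is symmetric, and it remains to study the energy $1$.

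By Lemmas~\ref{lem:tri} and \ref{lem:dec}, $\ker(A-1)$ has an orthonormal basis of disjointly supported vectors, one for each tripod with $F=0$. Let the centre of each such tripod send to every vertex the square of the corresponding entry. Mass transport gives
\begin{equation}
\rho_A(\{1\})=\bP(o\text{ is the centre of a tripod with }F=0)\ .
\end{equation}
By Lemma~\ref{lem:F} this is positive exactly when the machine accepts. The third leg must then pass at least $\tau$ chances to stop, which gives the bound in (a).

Every tripod occurs with positive probability. Extending one of its eigenvectors by Lemma~\ref{lem:dec}, and using Lemma~\ref{lem:tri}, we obtain $\hat\chi\ne0$ with $\|(A-1)\hat\chi\|\le|F|\,\|\hat\chi\|$. By (\ref{null}), $\dist(1,\supp\rho_A)\le\inf|F|$. With Lemma~\ref{lem:F} this gives (c) and the upper bound in (b). If the machine rejects, Lemmas~\ref{lem:F}, \ref{lem:tri} and \ref{lem:dec} give a non-random neighbourhood of $1$ which almost surely misses $\spec A$. This completes (b).

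Finally, $\ell$ enters the construction only through the input cell. Replace that cell by a vertex carrying a leaf with coupling $J$, followed by two vertices carrying nothing. Eq.~(\ref{transfer}) holds for the first vertex with $s(z)=J^2/z$ and $Q_*(z)=z$. At $z=1$ it acts as $v\mapsto\sigma_1(v+J^2)$. Since $\sigma_1(v)=1/(1-v)$ has order three, the whole cell acts as $v\mapsto v+J^2=v+\kappa$. The proofs of Lemmas~\ref{lem:tri}--\ref{lem:dec} are unaffected, and Lemma~\ref{lem:ker} allows any non-zero couplings.
\end{proof}

\begin{corollary}
\label{cor}
Consider adjacency matrices of ensembles with unit couplings, coordinations at most four and no finite clusters.
\begin{itemize}
\item[(i)] It is undecidable whether $1$ lies in a gap, and undecidable whether the spectrum has any peak.
\item[(ii)] No algorithm that halts on all these ensembles distinguishes those with a peak at $1$ from those with a gap around $1$, whatever it answers in the remaining cases.
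\item[(iii)] For every computable function $h$ with positive integer values, there is such an ensemble, with a description of some length $n$, whose peaks have total weight strictly between $0$ and $1/h(n)$. There is also one with $0<\dist(1,\supp\rho_A)<1/h(n)$, where $n$ is the length of its description.
\end{itemize}
Moreover, there is one fixed ensemble of this kind in which both questions in (i) become undecidable when a single rational coupling $J\in(0,1)$ is the input.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:smw} to $\cU$. Only (iii) needs comment. The length of the description is a computable function of $\ell$. If either claim failed, the bound in (a) or (b) would give a computable bound on the running time of $\cU$ on all accepted, or on all rejected, inputs. That set of inputs would then be decidable.
\end{proof}

Part (ii) also covers randomised procedures such as population dynamics, provided they stop almost surely and err with probability at most $1/3$ in the two specified cases. Indeed, one could enumerate strings of random bits until the terminating runs found have total probability $9/10$, and then return their majority answer.

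\subsection{Graph Laplacians}

\begin{theorem}
\label{thm:lap}
From a counter machine and an input $\ell$ one can compute an ensemble with unit couplings, coordinations at most four and no finite clusters, with the following properties. If the machine accepts, $\rho_L$ has a single peak, at $-1$, of weight at most $\big(1-\frac1{D+2}\big)^\tau$. Otherwise it has no peaks. If the machine rejects, $0<\dist(-1,\supp\rho_L)\le2Kb^{-\tau}$, and if it never halts, $-1\in\supp\rho_L$. Consequently parts (i)--(iii) of Corollary~\ref{cor} hold for graph Laplacians, with $1$ replaced by $-1$.
\end{theorem}

\begin{proof}
Use the ensemble of Sect.~\ref{sec:smw} with $\lambda=2$. If $L\psi=E\psi$ with $E\ne-1$, then $\psi(u)=\psi(w)/(E+1)$ at every pendant leaf. Eliminating the leaves changes only diagonal entries on the core, so Lemma~\ref{lem:ker} excludes a peak at $E$. At $E=-1$, Lemma~\ref{lem:dec} applies to $H=L+1$. The remaining claims follow as in Theorem~\ref{thm:smw}, with $|\lambda F|=2|F|$ in place of $|F|$.
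\end{proof}

\section{Conclusions}
\label{sec:concl}

We have found the limit of what can be computed about gaps and peaks of general modular ensembles. The equations of \cite{KvM} determine the limiting spectrum, and for finitely specified ensembles it can be evaluated at any prescribed resolution. But no algorithm can say in general whether a small density at a given energy is a true gap, or whether a $\delta$-peak is present. In particular, no computable choice of regulariser, population size or instance size makes these diagnoses reliable for all modular structures.

The obstruction does not need large degrees, random couplings or finite clusters. For peaks it does need randomness of the coordination vectors within modules, since without it the algorithm of \cite{BGM} applies.

Our examples have a large number of modules, contain leaves, and use short-cuts that are trees. We make no claim about the particular examples computed in \cite{KvM}, or about the distinction between localised and extended states. It would be interesting to know whether the gap question remains undecidable for graphs without leaves, and at energies which are not algebraic integers.

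\end{document}
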